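# How Many Heads Does Linear Self-Attention Need to Learn Interactions? Convergence, Traps, Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear self-attention can represent pairwise interactions between tokens, but it is less clear when training finds them. Ustaomeroglu and Qu (2025) proved that gradient flow does so for one head with scalar outputs, orthonormal embeddings, noiseless and versatile data, and zero initial scores. For scalar outputs, we prove that one head reaches the global minimum from almost every initialization, for any linearly independent embeddings and any data. For $d_2$-dimensional outputs and versatile data, we show that $d_2$ heads suffice. For large vocabularies they are also necessary, even when a single head generates the labels: with one head fewer, the loss can stay above 99% of its initial value with probability 99%. For arbitrary embeddings in $\mathbb R^d$ and zero initial scores, the worst-case number of heads is exactly $d$ when $d_2=1$, and $\Theta(d\,d_2)$ whenever $d_2\le d$.

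## 1 Introduction

An attention layer combines two learned objects: scores, which say how strongly one token affects another, and values, which say what the effect is. Their product makes training nonconvex even without a softmax.

Ustaomeroglu and Qu (2025) analyze this problem for a finite vocabulary of interacting entities. Their main convergence result, Theorem 4.4, shows that gradient flow on one linear head reaches zero training error. It has four restrictions:

1. The output is a scalar, although the interactions they model are vector-valued.
2. The embedding dimension equals the vocabulary size, and the proof takes the embeddings to be orthonormal.
3. The labels are exactly realizable, and the inputs satisfy a rank condition called versatility.
4. The scores start at zero and the values start positive.

In this work, we determine which restrictions can be dropped and which must be paid for with more heads. Our contributions are the following.

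- In Section 4.1, we prove global convergence from almost every initialization, for linearly independent embeddings and arbitrary labels. It suffices to have as many heads as output coordinates. Versatility is not needed for scalar outputs.
- In Section 4.2, we prove that this number of heads is optimal. Fewer heads can fail on a one-head teacher even when every possible sequence is in the training set. On worst-case data they learn almost nothing.
- In Section 5, we find the number of heads needed for linearly dependent embeddings. The answer is exact for scalar outputs and tight up to a constant for $d_2\le d$.
- In Section 6, we carry the convergence results over to HyperAttention of every order.

**Related Works.**

**Convergence of Attention.** Global convergence is known for in-context regression with Gaussian inputs (R. Zhang et al., 2024). For softmax attention there are results with position-only scores (C. Zhang et al., 2026), with preconditioning (Goel et al., 2026), and, conditionally, with infinitely many heads (Petit et al., 2026). Zucker et al. (2026) study the statistical side of learning interactions.

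Besides Ustaomeroglu and Qu, the closest work is Yau et al. (2025). They learn linear attention with $d_2=d$ by regression followed by a singular value decomposition, using up to $d^2$ heads. They also observe experimentally that extra heads help SGD fit a one-head teacher. Theorem 5.1 shows that gradient flow needs order $d^2$ heads for such a teacher in the worst case.

**Factorized Models.** Standard analyses bound the trajectory with a conservation law (Du et al., 2018; Bah et al., 2022; Josz, 2023), and Min et al. (2021) derive rates from it. The tokenwise law is lost for non-orthogonal embeddings, so we need another argument. Spurious minima in overparameterized low-rank problems are known when the objective can be designed freely (R. Y. Zhang, 2022; see also McRae and Zhang, 2026). Our objectives must come from token sequences labeled by one attention head.

## 2 Preliminaries

**Linear Self-Attention.** The vocabulary $\mathcal S$ has $N$ tokens with embeddings $x_\mu\in\mathbb R^d$. A sequence of length $L$ is a matrix $X\in\mathbb R^{L\times d}$ whose rows are embeddings. A layer with $H\ge1$ heads computes

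$$\mathrm{SA}_\theta(X)=\sum_{h=1}^H (XC^hX^\top)XW^h,\qquad C^h\in\mathbb R^{d\times d},\quad W^h\in\mathbb R^{d\times d_2}.$$

We write $\theta=(C,W)$ for all the parameters. The case $H=1$ is the model of Ustaomeroglu and Qu.

**Training.** Given $B$ labeled sequences, with repetitions allowed, the loss is

$$f(\theta)=\frac1B\sum_{n=1}^B\big\|\mathrm{SA}_\theta(X^{(n)})-Y^{(n)}\big\|^2 .$$

Gradient flow is $\dot\theta=-\nabla f(\theta)$. We write $f^\star$ for the smallest loss attainable with *any* number of heads. The data have a *one-head teacher* if a layer with $H=1$ produces all the labels. In that case $f^\star=0$.

## 3 Representing Interactions with Several Heads

The effect of token $\nu$ on token $\mu$ is

$$T_{\mu\nu}=\sum_h (x_\mu^\top C^hx_\nu)\,W^{h\top}x_\nu\in\mathbb R^{d_2}.$$

If $s_\nu$ counts the occurrences of $\nu$ in a sequence, the output at a position holding $\mu$ is $\sum_\nu s_\nu T_{\mu\nu}$. Let $T_\nu\in\mathbb R^{N\times d_2}$ have rows $T_{\mu\nu}^\top$. Then

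$$T_\nu=U_\nu V_\nu^\top,\qquad (U_\nu)_{\mu h}=x_\mu^\top C^hx_\nu,\qquad (V_\nu)_{:,h}=W^{h\top}x_\nu .$$

We call $\xi=(U_\nu,V_\nu)_{\nu\in\mathcal S}$ the *token coordinates*.

**Lemma 3.1 (Representation).** *For linearly independent embeddings, the linear map $\theta\mapsto\xi$ is onto. Hence $H$ heads represent exactly the arrays with $\operatorname{rank}T_\nu\le H$ for all $\nu$.*

Indeed, linear and bilinear forms can be prescribed freely on independent vectors. For orthonormal embeddings, the entries of $\xi$ are orthonormal linear functionals of $\theta$, so $\xi$ itself follows Euclidean gradient flow.

## 4 Training and Generalization

**Setup and Notation.** The predictions are linear in $T$. Absorbing the factor $1/B$, write $f(\theta)=g(T)=\|\mathcal AT-Y\|^2$. If $s^{(n)}$ is the count vector of sequence $n$, then

$$\|\mathcal AE\|^2=\frac1B\sum_n\sum_\mu s^{(n)}_\mu\Big\|\sum_\nu s^{(n)}_\nu E_{\mu\nu}\Big\|^2 .$$

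Let $r\le d_2$ be the dimension of the span of all label vectors.

**Definition 4.1 (Versatility; Ustaomeroglu and Qu).** The data are *versatile* if, for each $\mu$, the count vectors of the sequences containing $\mu$ span $\mathbb R^N$. Equivalently, $\mathcal A$ is injective.

### 4.1 Convergence

**Theorem 4.2 (Convergence from Almost Every Initialization).** *Let the embeddings be linearly independent and the labels arbitrary. Suppose that $d_2=1$ or that the data are versatile.*

*(a) For every $H$ and every initialization, gradient flow converges to a critical point.*

*(b) If $H\ge\min(r,N)$, and in particular if $H\ge d_2$, the limit has loss $f^\star$ for Lebesgue-almost every initialization.*

*(c) For such $H$ and any bounded set of initializations, gradient descent with any sufficiently small constant step converges to a point of loss $f^\star$ from almost every point of the set.*

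The proof is in Appendix B. The difficulty is that $U_\nu$ could diverge while $V_\nu$ shrinks. We compare each point with a bounded one that makes the same predictions, at the cost of a single factor $1+\|\theta\|$ in the gradient. This is enough to bound $\log(1+\|\theta(t)\|)$.

With orthonormal embeddings and zero initial scores, there is also a rate, and no condition on the data.

**Theorem 4.3 (Exponential Convergence on Arbitrary Data).** *Let the embeddings be orthonormal, $H\ge d_2$ and $C(0)=0$. Suppose that $V_\nu(0)V_\nu(0)^\top\succeq b^2I$ for all $\nu$ and some $b>0$, as holds for almost every $W(0)$. Then, for any data, $\theta(t)$ converges and*

$$f(\theta(t))-f^\star\le e^{-4\lambda b^2t}\big(f(\theta(0))-f^\star\big),$$

*where $\lambda$ is the smallest nonzero eigenvalue of $\mathcal A^*\mathcal A$.*

The case $H=d_2=1$ with versatile, realizable data recovers the theorem of Ustaomeroglu and Qu. The proof, in Appendix C, is the matrix form of their conservation argument, as in Min et al. (2021).

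### 4.2 Failure with Fewer Heads

We use a form of the spurious valleys of Venturi et al. (2019).

**Definition 4.4 (Trap).** For data with a one-head teacher, a *trap* is a connected component $\Omega$ of a set $\{f<\beta\}$ such that $\inf_\Omega f>0$.

No continuous path with nonincreasing loss can leave a trap. Starting the scores at zero does not avoid traps either.

**Lemma 4.5 (Traps Are Reached from Zero Scores).** *Let $(C_0,W_0)$ lie in a trap. For all large $\rho$, gradient flow enters that trap from every point in some neighborhood of $(0,\rho W_0)$.*

**Theorem 4.6 (Traps on Uniform Data).** *Let $H<d_2$ and $L\ge2$, and let $N$ be sufficiently large in terms of $H$ and $L$. For any linearly independent embeddings, there is a one-head teacher whose loss on the set of all $N^L$ sequences has a trap.*

Both statements are proved in Appendix D. They give failure with positive probability under Gaussian initialization. On worst-case data the failure is almost certain and almost total.

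**Theorem 4.7 (Almost No Learning Below the Threshold).** *Let the embeddings be orthonormal, and suppose that either*

- *$d_2\ge H+1$ and $N\ge2(H+1)(H+2)$, or*
- *$d_2\ge2H$ and $N\ge12H$.*

*Let $C(0)=0$, let $W(0)$ have any absolutely continuous law, and let $0<\varepsilon<1$. There is a versatile training set of equal-length sequences, with a one-head teacher, on which the following holds with probability at least $1-\varepsilon$. Gradient flow enters a trap, and*

$$f(\theta(t))\ge(1-\varepsilon)f(\theta(0))\qquad\text{for all }t\ge0 .$$

The proof is in Appendix E. The training set depends on $\varepsilon$ and on the law of $W(0)$, and it uses long sequences and large labels.

### 4.3 Test and Length Generalization

**Corollary 4.8 (Recovery of the Interactions).** *On versatile data, whenever $f(\theta(t))\to f^\star$ in Theorem 4.2 or 4.3, $T(t)$ converges to the unique minimizer of $g$. If the labels come from an array $T^*$, of any rank, then $T(t)\to T^*$, and the limiting layer is exact on all sequences of all lengths.*

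By Lemma 3.1, $f^\star=\min g$, and versatility makes $g$ strongly convex. The output error at any position of a sequence of length $L'$ is at most $L'\max_{\mu,\nu}\|T_{\mu\nu}-T^*_{\mu\nu}\|$. This proves the corollary.

### 4.4 Discussion

For large vocabularies, almost-sure success on all versatile data holds if and only if $H\ge d_2$. Thus the scalar output in the theorem of Ustaomeroglu and Qu is essential: its one-head analogue already fails for $d_2=2$ and twelve tokens.

For general $N$, the second case of Theorem 4.7 shows that $\min(d_2,N)$ heads is optimal up to a constant. By Lemma 3.1, this is also the number needed to represent every interaction array. Reliably learning a one-head teacher therefore takes about as many heads as representing an arbitrary one.

## 5 Extension to Compressed Embeddings

Practical vocabularies have $N>d$, so their embeddings are dependent. This raises the threshold.

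**Theorem 5.1 (Head Count for Arbitrary Embeddings).**

*(a) Let $H\ge d\,d_2$. For any embeddings and data, for $C(0)=0$ and almost every $W(0)$, the loss converges exponentially to $f^\star$.*

*(b) Let $H<d$. There is a vocabulary of $d+\binom{H+1}2$ tokens in $\mathbb R^d$ such that every versatile set of sequences admits a one-head teacher whose loss has a trap.*

*(c) Let $H\le\lfloor d/4\rfloor\min(\lfloor d_2/2\rfloor,\lfloor d/8\rfloor)$. There are a finite vocabulary in $\mathbb R^d$ and a versatile training set of equal-length sequences, with a one-head teacher, whose loss has a trap.*

Part (a) is proved in Appendix C, and parts (b) and (c) in Appendix F. By Lemma 4.5, almost-sure success from zero scores requires exactly $d$ heads in the worst case when $d_2=1$, and $\Theta(d\,d_2)$ heads when $d_2\le d$. Taking $H=1$ in (b) shows that the one-head guarantee can fail as soon as $d=N-1$.

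## 6 Extension to HyperAttention

In the order-$n$ linear HyperAttention of Ustaomeroglu and Qu, a key is a tuple $\nu=(\nu_1,\dots,\nu_{n-1})$ with embedding $x_{\nu_1}\otimes\dots\otimes x_{\nu_{n-1}}$. The count $s_\nu$ becomes the number of index tuples $j_1\le\dots\le j_{n-1}$ that carry $\nu$. We define versatility with these counts and sum over heads as before.

**Corollary 6.1.** *Theorems 4.2 and 4.3 and the convergence $T(t)\to T^*$ in Corollary 4.8 hold for linear HyperAttention of every order.*

Tensor products preserve both linear independence and orthonormality. So the token coordinates have the same properties, with $U_\nu\in\mathbb R^{N\times H}$. Beyond this, the proofs use only that $\mathcal A$ is linear and acts identically on each output coordinate.

## 7 Conclusion

Orthonormality, realizability and a special initialization are not needed for linear self-attention to learn interactions. Vector outputs and compressed embeddings do require more heads, and we have determined how many.

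Theorem 4.2 gives no rate and does not cover vector outputs on non-versatile data. The constant in $\Theta(d\,d_2)$ is undetermined, and none of our results concerns softmax attention.

## Appendix A. Notation and Cited Results

Norms are Euclidean or Frobenius unless stated otherwise, and $e_i$ are standard basis vectors. All flows exist for all $t\ge0$, since $\int_0^t\|\dot\theta\|^2\le f(\theta(0))$.

Write $F(\xi)=g(T)$ for the loss in token coordinates and $R=\nabla g(T)=2\mathcal A^*(\mathcal AT-Y)$. Then

$$\nabla_{U_\nu}F=R_\nu V_\nu,\qquad \nabla_{V_\nu}F=R_\nu^\top U_\nu. \tag{1}$$

We use three known results.

**(R1)** (Łojasiewicz, 1965.) For a polynomial $F$, a compact set $\mathcal K$ and a number $F_\infty$, there are $c,\delta>0$ and $\gamma\in(0,1)$ such that $\|\nabla F\|\ge c(F-F_\infty)^\gamma$ on $\mathcal K\cap\{0<F-F_\infty<\delta\}$. This follows from the local gradient inequality by a finite cover of $\mathcal K\cap\{F=F_\infty\}$.

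**(R2)** (Lee et al., 2019, Theorem 2.) Let $\phi$ be a $C^1$ self-map of a Euclidean space with everywhere invertible differential. The points whose iterates converge to a fixed point at which $D\phi$ has an eigenvalue of modulus greater than one form a null set.

**(R3)** (Josz, 2023, Corollary 1.) Let a polynomial have bounded gradient-flow trajectories and a negative Hessian eigenvalue at every saddle point. For each bounded set there is $\bar\eta>0$ such that, for every constant step $\eta\in(0,\bar\eta]$, gradient descent converges to a local minimum from almost every point of the set.

## Appendix B. Proof of Theorem 4.2: Convergence from Almost Every Initialization

The hypotheses of the theorem are in force throughout.

**Lemma B.1 (Bounded Surrogate).** *For every $F_0$ there is $K$ with the following property. If $F(\xi)\le F_0$, then some $\xi'$ satisfies*

$$\|\xi'\|\le K,\qquad F(\xi')=F(\xi),\qquad \|\nabla F(\xi')\|\le K(1+\|\xi\|)\|\nabla F(\xi)\|.$$

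*Proof.* Put $\rho=1+\|\xi\|$. We construct $\xi'$ with $\mathcal AT'=\mathcal AT$, so that $F$ and $R$ are unchanged.

**Step 1: Tokens with a bounded product.** Suppose $\|T_\nu\|\le M$. Set

$$\tilde U=\begin{pmatrix}U_\nu\\ \rho^{-1}I_H\end{pmatrix},\qquad \tilde V=\begin{pmatrix}V_\nu\\ \rho^{-1}I_H\end{pmatrix}.$$

The matrix $\tilde U\tilde V^\top$ has rank exactly $H$. Its blocks are $T_\nu$, $U_\nu/\rho$, $V_\nu^\top/\rho$ and $\rho^{-2}I$, so its operator norm is at most $M+3$.

Let $P\Sigma Q^\top$ be its thin singular value decomposition. Any two full-rank factorizations differ by an invertible matrix, so some $G$ satisfies

$$\tilde UG=P\Sigma^{1/2},\qquad \tilde VG^{-\top}=Q\Sigma^{1/2}.$$

Define $U'_\nu=U_\nu G$ and $V'_\nu=V_\nu G^{-\top}$, which leaves $T_\nu$ unchanged. The upper blocks show that $U'_\nu$ and $V'_\nu$ have operator norm at most $\sqrt{M+3}$. The lower blocks show that $G$ and $G^{-1}$ have operator norm at most $\rho\sqrt{M+3}$. By (1), the two gradient blocks of token $\nu$ grow by at most this last factor.

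For versatile data, $T$ is bounded on $\{F\le F_0\}$. Step 1 then applies to every token and proves the lemma.

**Step 2: Scalar outputs.** Let $d_2=1$ and $J=\{\nu:\|T_\nu\|>1\}$. Apply Step 1 to the tokens outside $J$.

Write $\mathcal AT=\sum_\nu\mathcal A_\nu T_\nu$. The vector $\sum_{\nu\in J}\mathcal A_\nu T_\nu$ is bounded, because $\mathcal AT$ and the remaining terms are. Let $(T'_\nu)_{\nu\in J}$ be the tuple of least norm with the same sum. It is bounded uniformly, since there are finitely many sets $J$.

For $\nu\in J$, set $U'_\nu=T'_\nu e_1^\top$ and $V'_\nu=e_1^\top$, with $e_1\in\mathbb R^H$. The new gradient blocks have norm $O(\|R_\nu\|)$. Now $R_\nu$ is a column, $V_\nu$ is a row, and $1<\|T_\nu\|\le\rho\|V_\nu\|$. Therefore

$$\|R_\nu\|\le\rho\|R_\nu\|\|V_\nu\|=\rho\|R_\nu V_\nu\|\le\rho\|\nabla F(\xi)\|.\qquad\square$$

The next lemma uses the standard principle that a rank-deficient factor yields a descent direction (Burer and Monteiro, 2005).

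**Lemma B.2 (Strict Saddles).** *Let $H\ge\min(r,N)$. At a critical point of $F$, either $F=f^\star$ or the Hessian has a negative eigenvalue.*

*Proof.* If $R=0$, convexity of $g$ gives $F=f^\star$. Otherwise fix $\nu$ with $R_\nu\ne0$. We claim that $U_\nu$ or $V_\nu$ has a nonzero kernel in $\mathbb R^H$.

If $d_2=1$, then $R_\nu V_\nu=0$ forces $V_\nu=0$. If $H\ge N$, then $R_\nu^\top U_\nu=0$ forces $\operatorname{rank}U_\nu<N\le H$.

In the remaining case the data are versatile and $H\ge r$. Let $\Pi$ project orthogonally onto the span of the labels. Then

$$g(T)=g(T\Pi)+\|\mathcal A(T(I-\Pi))\|^2 .$$

Multiply all the value factors on the left by $\Pi+\tau(I-\Pi)$ and differentiate at $\tau=1$. Criticality shows that the last term vanishes. Hence $T=T\Pi$ and $R=R\Pi$.

Also $R_\nu T_\nu^\top=R_\nu V_\nu U_\nu^\top=0$. The row spaces of $R_\nu\neq0$ and $T_\nu$ are thus orthogonal inside a space of dimension $r$. So $\operatorname{rank}T_\nu<r\le H$, which proves the claim.

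Suppose $V_\nu a=0$ for a unit vector $a$; the other case is symmetric. Choose $u,v$ with $u^\top R_\nu v=-1$. Along the line $(U_\nu+t\kappa ua^\top,\ V_\nu+tva^\top)$, the product is

$$T_\nu+t\,U_\nu av^\top+t^2\kappa\, uv^\top.$$

The second derivative of $F$ at $t=0$ is $2\|\mathcal A_\nu(U_\nu av^\top)\|^2-2\kappa$. This is negative for large $\kappa$. $\square$

*Proof of Theorem 4.2.* Since $\theta\mapsto\xi$ is linear and onto, $\|\nabla F(\xi)\|=O(\|\nabla f(\theta)\|)$ and $\|\xi\|=O(\|\theta\|)$. For the same reason, Lemma B.2 also holds for $f$.

(a) Let $f_\infty$ be the limit of the loss and $e(t)=f(\theta(t))-f_\infty$. If $e$ vanishes at some time, the trajectory is stationary. Otherwise apply (R1) at the surrogate points of Lemma B.1. For all large $t$ and some $c>0$,

$$(1+\|\theta\|)\|\nabla f(\theta)\|\ge c\,e^\gamma .$$

The weight on the left is the usual one for gradients at infinity (Kurdyka et al., 2000); what matters here is that $\gamma<1$. It follows that

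$$-\frac{d}{dt}e^{1-\gamma}=(1-\gamma)e^{-\gamma}\|\nabla f\|\,\|\dot\theta\|\ge c(1-\gamma)\frac{\|\dot\theta\|}{1+\|\theta\|}.$$

Hence $\int_0^\infty\|\dot\theta\|/(1+\|\theta\|)\,dt<\infty$. This bounds $\log(1+\|\theta\|)$, and then gives $\int_0^\infty\|\dot\theta\|\,dt<\infty$. The trajectory converges, necessarily to a critical point.

(b) The time-one map of the flow is smooth, with invertible differential. At a critical point this differential is $\exp(-\nabla^2f)$. By Lemma B.2 and (R2), the initializations whose limit has loss above $f^\star$ form a null set.

(c) Part (a) and Lemma B.2 verify the hypotheses of (R3). By Lemma B.2, every local minimum has loss $f^\star$. $\square$

## Appendix C. Proofs of Theorems 4.3 and 5.1(a): Exponential Convergence

By (1), the flow is $\dot U_\nu=-R_\nu V_\nu$ and $\dot V_\nu=-R_\nu^\top U_\nu$. Differentiating shows that $V_\nu^\top V_\nu-U_\nu^\top U_\nu$ is constant. Since $U_\nu(0)=0$,

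$$V_\nu(t)^\top V_\nu(t)\succeq V_\nu(0)^\top V_\nu(0).$$

The $d_2$-th singular value of $V_\nu(t)$ is therefore at least $b$, that is, $V_\nu V_\nu^\top\succeq b^2I$.

Let $\bar T$ minimize $g$. Then $g(T)-f^\star=\|\mathcal A(T-\bar T)\|^2$ and $R=2\mathcal A^*\mathcal A(T-\bar T)$. Hence $\|R\|^2\ge4\lambda(f-f^\star)$, and

$$-\dot f=\|\nabla f\|^2\ge\sum_\nu\|R_\nu V_\nu\|^2\ge4\lambda b^2(f-f^\star).$$

This gives the rate. While $f>f^\star$, it also gives $b\sqrt\lambda\,\|\dot\theta\|\le-\frac d{dt}\sqrt{f-f^\star}$, so $\theta(t)$ converges.

For Theorem 5.1(a), let $U$ and $V$ have columns $\operatorname{vec}C^h$ and $\operatorname{vec}W^h$. The predictions are linear in $UV^\top$, as observed by Yau et al. (2025). If $H\ge d\,d_2$, then $V(0)$ has full row rank for almost every $W(0)$. The same argument applies to this single pair of factors. $\square$

## Appendix D. Proofs of Lemma 4.5 and Theorem 4.6: Traps

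*Proof of Lemma 4.5.* We use a lazy-training rescaling (cf. Chizat et al., 2019). Let the trap $\Omega$ be a component of $\{f<\beta\}$.

The set $\{C:f(C,W_0)<\beta\}$ is convex and contains $C_0$, so its product with $\{W_0\}$ lies in $\Omega$. Gradient flow on the convex quadratic $f(\cdot,W_0)$, started at $C=0$, enters this set in finite time.

Now start the full flow at $(0,\rho W_0)$, and put $\bar C=\rho C$ and $\bar W=W/\rho$. This rescaling preserves $f$. It also preserves $\Omega$, because $\rho$ can be moved continuously to $1$. In the time variable $\rho^2t$,

$$\dot{\bar C}=-\nabla_Cf(\bar C,\bar W),\qquad \dot{\bar W}=-\rho^{-4}\nabla_Wf(\bar C,\bar W).$$

As $\rho\to\infty$, the solution converges on bounded time intervals to the flow with frozen values. Since $\Omega$ is open, the full flow enters it for large $\rho$. So do the flows from nearby initial points. $\square$

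*Proof of Theorem 4.6.* Put $m=H+1$, $E=T-T^*$ and $\bar E_\mu=\frac1N\sum_\nu E_{\mu\nu}$. Condition on the token at one position; the other $L-1$ tokens are independent and uniform. This gives

$$\tilde f:=\frac NLf=\sum_\mu\Big(\|E_{\mu\mu}+(L-1)\bar E_\mu\|^2+\frac{L-1}N\sum_\nu\|E_{\mu\nu}-\bar E_\mu\|^2\Big), \tag{2}$$

which is positive definite in $E$. Number the tokens $1,\dots,N$. A hat denotes the upper left $m\times m$ block of an $N\times d_2$ matrix.

**Step 1: The teacher.** For $i,j\le m$, let $Z_{ij}=c_{ij}e_i^\top$, where $c_{ii}=e_i$ and $c_{ij}=e_i+e_j$ for $j\ne i$. Divide the tokens $\nu>m$ as evenly as possible into $m^2$ types $(i,j)$.

For $\nu$ of type $(i,j)$, let $\hat T^*_\nu=Z_{ij}$. All other entries of $T^*$ are zero. By Lemma 3.1, this is a one-head teacher.

**Step 2: A barrier.** For $M\in\mathbb R^{m\times m}$, let $\Phi(M)=\sum_{i,j}\sigma_{\min}(Z_{ij}-M)^2$. If $M$ is invertible, then

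$$\det(M-Z_{ij})=\det M\,(1-e_i^\top M^{-1}c_{ij}).$$

These determinants all vanish only when $M^{-1}=I$. Hence

$$\beta:=\frac1{2m^2}\min_{\|M-I\|=1/2}\Phi(M)>0,$$

and $\beta$ does not depend on $N$.

Define $M(\theta)=-\frac1N\sum_\nu\hat E_\nu$. Each $\hat T_\nu$ has rank at most $H$, so it is singular. For $\nu$ of type $(i,j)$,

$$\|\hat E_\nu+M\|=\|\hat T_\nu-(Z_{ij}-M)\|\ge\sigma_{\min}(Z_{ij}-M).$$

For large $N$, each type has at least $N/(2m^2)$ tokens. By (2), $\tilde f\ge\beta$ whenever $\|M(\theta)-I\|=1/2$.

**Step 3: A point behind the barrier.** For $\nu$ of type $(i,j)$, take $\hat T_\nu=Z_{ij}-I$. This matrix is singular, so its rank is at most $H$. For $\mu\le m$, take $T_{\mu\mu}=(L-1)e_\mu$. Set all other entries to zero. By Lemma 3.1, some $\theta_0$ realizes this array.

For $\mu>m$, all $E_{\mu\nu}$ vanish. For $\mu\le m$, we have $E_{\mu\nu}=-e_\mu$ for all $\nu>m$, so $\bar E_\mu=-e_\mu+O(1/N)$. Consequently $\tilde f(\theta_0)=O(1/N)$ and $M(\theta_0)=I+O(1/N)$, with constants depending only on $H$ and $L$.

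For large $N$, the component of $\{\tilde f<\beta\}$ containing $\theta_0$ therefore lies in $\{\|M-I\|<1/2\}$. There $E$ is bounded away from zero, and so is (2). $\square$

## Appendix E. Proof of Theorem 4.7: Almost No Learning

The training set first draws the heads of certain tokens into prescribed output subspaces. The teacher needs these tokens to share a value direction, but the subspaces have none in common.

The first phase is handled by the following lemma, which uses the symmetrization of Ye and Du (2021).

**Lemma E.1.** *Let $D\in\mathbb R^{H\times d_2}$ have orthonormal rows, and let $V_0\in\mathbb R^{d_2\times H}$ make $DV_0$ invertible. Run gradient flow on $\|UV^\top-aD\|^2$ from $U=0\in\mathbb R^{H\times H}$ and $V=V_0$. Then $\lim_{t\to\infty}\|UV^\top/a-D\|^2$ tends to zero as $a\to\infty$.*

*Proof.* After rescaling the factors and time, we may take $a=1$ and $V(0)=\alpha V_0$ with $\alpha\to0$. All constants below are independent of $t$ and $\alpha$.

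The conserved matrix $\Delta=V^\top V-U^\top U$ is positive semidefinite and $O(\alpha^2)$. With $A=DV$ and $V_\perp=(I-D^\top D)V$, the flow reads

$$\dot U=A-U(U^\top U+\Delta),\qquad \dot A=U-AU^\top U,\qquad \dot V_\perp=-V_\perp U^\top U .$$

Thus $V_\perp=O(\alpha)$. The loss bounds $UV^\top$, and $(UU^\top)^2\preceq UV^\top VU^\top$, so $U=O(1)$.

Put $P=(A+U)/2$ and $Q=(A-U)/2$. Then $\dot Q=-Q(I+U^\top U)+U\Delta/2$, which gives $Q=O(\alpha)$. Using $U=P-Q$,

$$\dot P=P(I-U^\top U-\Delta/2)+Q\Delta/2=P\big(I-P^\top P+O(\alpha)\big)+O(\alpha^3).$$

Let $\sigma$ be the smallest or the largest singular value of $P$. It is Lipschitz. While it is positive, $\dot\sigma=u^\top\dot Pv$ almost everywhere, for a corresponding singular pair $(u,v)$.

We have $\sigma(0)\ge c\alpha$, where $c=\sigma_{\min}(DV_0)/2$. As long as $\sigma\ge c\alpha/2$,

$$\dot\sigma=\sigma\big(1-\sigma^2+O(\alpha)\big).$$

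For small $\alpha$, it follows that $\sigma$ never falls below $c\alpha$ and is eventually $1+O(\alpha)$. Then $UA^\top=PP^\top+O(\alpha)=I+O(\alpha)$. The loss $\|UA^\top-I\|^2+\|UV_\perp^\top\|^2$ is eventually $O(\alpha^2)$. $\square$

*Proof of Theorem 4.7.*

**Step 1: Tokens and teacher.** Choose $m\le d_2$ and sets $J_1,\dots,J_k\subset\{1,\dots,m\}$ of size $H$ with empty intersection. In the first case of the theorem, take $m=k=H+1$. In the second, take $m=2H$ and $k=2$.

We name $2m(k+1)\le N$ of the tokens, using indices $\sigma=\pm1$, $l\le m$ and $j\le k$:

- *Probes* are the tokens $q=(\sigma,l)$. Put $u_q=e_l\in\mathbb R^{d_2}$.
- *Carriers* are the tokens $(\sigma,l,j)$. The group $\Gamma_q$ of $q=(\sigma,l)$ consists of the $k$ carriers $(\sigma,l,\cdot)$.

For a carrier $\nu=(\sigma,l,j)$, write $q\sim\nu$ if $q=(-\sigma,l')$ with $l'\in J_j$. Each carrier has $H$ such probes, and $q\sim\nu$ implies $\nu\notin\Gamma_q$.

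Let $a>0$, let $\tau=1/n$ with $n$ odd, and let $L=n^2+1$. Define

$$T^*_{qq}=a\tau^{-2}u_q,\qquad T^*_{q\nu}=-a\tau^{-2}u_q\quad(\nu\in\Gamma_q),$$

with all other entries zero. Each $T^*_\nu$ has at most one nonzero row, so this is a one-head teacher.

**Step 2: Sequences.** With exponents denoting repetition, use four families:

1. $q\,\nu^{L-1}$ for $q\sim\nu$;
2. $q^{L/2}\nu^{L/2}$ for $\nu\in\Gamma_q$;
3. $q^L$ for each probe $q$;
4. $\mu^{L/2}\nu^{L/2}$ for all $(\mu,\nu)\in\mathcal S^2$.

The fourth family makes the data versatile. Put $E=T-T^*$ and

$$\begin{aligned}f_\tau={}&\sum_{q\sim\nu}\|T_{q\nu}+\tau^2T_{qq}-au_q\|^2+\tau\sum_q\sum_{\nu\in\Gamma_q}\|T_{qq}+T_{q\nu}\|^2\\&+\tau^3\sum_q\|T_{qq}-a\tau^{-2}u_q\|^2+\tau^5\sum_{\mu,\nu}\|E_{\mu\mu}+E_{\mu\nu}\|^2 .\end{aligned}$$

Apart from the carrier positions in families 1 and 2, the four families contribute positive rational multiples of these four terms. Suitable integer multiplicities therefore make $f$ a positive multiple of $f_\tau+\psi$, where $\psi\ge0$ is the loss at those carrier positions.

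Let $\mathcal V$ be the subspace on which all non-probe rows of all the $U_\nu$ vanish. On $\mathcal V$, predictions and labels at non-probe positions are both zero. So $\psi=0$ there, and $\mathcal V$ is invariant by (1). Our flow starts in $\mathcal V$. Up to a rescaling of time, it is the gradient flow of $f_\tau|_{\mathcal V}$.

Put $K_\tau=2ma^2/\tau$. For fixed $a$, as $\tau\to0$, the coefficients of the polynomial $f_\tau-K_\tau$ converge to those of

$$f_0=\sum_{q\sim\nu}\|T_{q\nu}-au_q\|^2 .$$

**Step 3: A barrier.** Let $\mathcal L_j=\operatorname{span}\{e_l:l\in J_j\}$. Every coordinate is missing from some $J_j$. Hence $\sum_j\operatorname{dist}(z,\mathcal L_j)^2\ge\|z\|^2$ for all $z\in\mathbb R^{d_2}$.

Suppose $f_0\le3\beta a^2$, where $\beta>0$ is small. For a carrier $\nu=(\sigma,l,j)$, the $H$ vectors $T_{q\nu}/a$ with $q\sim\nu$ are close to the standard basis of $\mathcal L_j$. They lie in the column space $\operatorname{col}V_\nu$, which has dimension at most $H$, so they span it.

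By continuity, we can fix $\beta$, independently of $a$ and $\tau$, so that $f_0\le3\beta a^2$ implies

$$\sum_{\nu\in\Gamma_q}\operatorname{dist}(z,\operatorname{col}V_\nu)^2\ge\tfrac12\|z\|^2\qquad\text{for all }q,z .$$

Let $v^2=\sum_q\|T_{qq}\|^2$. Since $T_{q\nu}\in\operatorname{col}V_\nu$, the second term of $f_\tau$ is then at least $\tau v^2/2$. Expanding the first and third terms gives, on $\{f_0\le3\beta a^2\}$,

$$f_\tau-K_\tau\ge f_0-K\tau v+\tfrac\tau2v^2\ge f_0-\tfrac12K^2\tau, \tag{3}$$

where $K$ depends on $a$ but not on $\tau$.

Let $K^2\tau<\beta a^2$. Call a point of $\mathcal V$ *captured* if both $f_0$ and $f_\tau-K_\tau$ are below $2\beta a^2$ there. Consider the component of $\{f_\tau+\psi<K_\tau+2\beta a^2\}$ that contains a captured point. By (3), it cannot meet $\{f_0=3\beta a^2\}$. So (3) holds throughout the component, and there

$$f_\tau+\psi\ge K_\tau-\tfrac12K^2\tau .$$

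The initial value of $f_\tau+\psi$ is $K_\tau+O(1)$, whatever $W(0)$ is, and $K_\tau\to\infty$. For small $\tau$, the component is thus a trap on which $f\ge(1-\varepsilon)f(\theta(0))$.

**Step 4: Capture.** The function $f_0$ is a sum of independent problems of the form in Lemma E.1, one for each carrier. Almost every $W(0)$ satisfies all their invertibility conditions. By that lemma and Fatou's lemma, we can fix $a$ so that the flow of $f_0$ reaches $\{f_0<\beta a^2\}$ with probability greater than $1-\varepsilon$.

Fix an initialization for which this happens, at time $t_0$ say. By Step 2, the flow of $f_\tau|_{\mathcal V}$ converges to that of $f_0$ on $[0,t_0]$ as $\tau\to0$. It is therefore captured at time $t_0$ for all small $\tau$.

By Fatou's lemma again, capture has probability at least $1-\varepsilon$ for small $\tau$. A captured flow stays in its trap. Since the loss is nonincreasing, the lower bound also holds before capture. $\square$

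## Appendix F. Proof of Theorem 5.1(b,c): Compressed Embeddings

Write $T(x,x')=\sum_h(x^\top C^hx')W^{h\top}x'$. This function is linear in $x$ and quadratic in $x'$.

### F.1 Fewer Than $d$ Heads

The construction exchanges the key and the value, a symmetry that Henry et al. (2024) identified for rank-one heads.

Put $m=H+1$ and $\mathcal E=\operatorname{span}(e_1,\dots,e_m)$. The vocabulary consists of $e_1,\dots,e_d$ and the vectors $e_i+e_j$ with $i<j\le m$. The teacher and a particular student $\theta_0$ are

$$T^*(x,z)=\Big(\sum_{h\le H}x_hz_h+\delta x_mz_m\Big)z_m\,e_1,\qquad T^0(x,z)=\sum_{h\le H}(x_hz_m)\,z_h\,e_1,$$

where subscripts denote coordinates and head $h$ of the student has value $z_he_1$. Clearly $f(\theta_0)=O(\delta^2)$.

A quadratic form on $\mathcal E$ is determined by its values on the tokens in $\mathcal E$. By versatility, there is $c>0$, depending only on the input sequences, such that

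$$f(\theta)\ge c\sum_{i\le d}\|(T-T^*)(e_i,z)\|^2\qquad\text{for all unit }z\in\mathcal E .$$

Let $Z(\theta)$ be the subspace of $\mathcal E$ orthogonal to the first columns of all the $W^h$. It is nonzero because $m>H$. For a unit $z\in Z(\theta)$, the first output coordinate of $T(\cdot,z)$ vanishes, so

$$f(\theta)\ge c\,z_m^2\,(1-z_m^2+\delta^2z_m^2). \tag{4}$$

Let $\Theta_+$ be the set of $\theta$ for which $Z(\theta)$ contains a unit vector with $z_m^2\ge1/2$. Define $\Theta_-$ likewise with $z_m^2\le1/2$. These sets are closed by compactness, and they cover the parameter space.

If $\theta$ lies in both, then $Z(\theta)$ contains a unit vector with $z_m^2=1/2$, and (4) gives $f\ge c/4$. So each component of $\{f<c/4\}$ lies in exactly one of the two sets.

For small $\delta>0$, we have $f(\theta_0)<c/4$ and $Z(\theta_0)=\mathbb Re_m$. The component of $\theta_0$ therefore lies in $\Theta_+$, where (4) gives $f\ge c\delta^2/4$. It is a trap. $\square$

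### F.2 Order $d\,d_2$ Heads

Put $k=\lfloor d/4\rfloor$ and $m=2\min(\lfloor d_2/2\rfloor,\lfloor d/8\rfloor)$. Then $2k+2m\le d$, $m\le d_2$ and $H\le km/2$.

Write a vector in $\mathbb R^d$ as $x=(p,q,\zeta)$ with $p,q\in\mathbb R^k$. Let $y,z\in\mathbb R^m$ be two disjoint blocks of $\zeta$. Regard $\mathbb R^m$ as a subspace of $\mathbb R^{d_2}$.

**Step 1: Teacher and student.** Choose $H$ distinct maps $\omega_h:\mathbb R^k\to\mathbb R^m$ among

$$q\mapsto q_i\,(e_{2l-1}+i\,e_{2l}),\qquad i\le k,\quad l\le m/2 .$$

For linear forms $a_h$, these maps satisfy

$$\sum_ha_h(q)\,\omega_h(q)\equiv0\quad\Longrightarrow\quad a_h=0\text{ for all }h. \tag{5}$$

To see this, fix $l$, and let $a_{ij}$ be the coefficient of $q_j$ in the form attached to $(i,l)$, or zero if that map was not chosen. The monomial $q_i^2$ gives $a_{ii}=0$. For $i\ne j$, the monomial $q_iq_j$ gives $a_{ij}(1,i)+a_{ji}(1,j)=0$, so $a_{ij}=a_{ji}=0$. In particular, the $\omega_h$ are linearly independent.

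Define the teacher and a student $\theta_0$ by

$$T^*(x,x')=\langle y,y'\rangle z',\qquad T^0(x,x')=\sum_h\langle y,\omega_h(p')\rangle\,\omega_h(q').$$

The predictions are linear in $M(\theta)=\sum_h\operatorname{vec}(C^h)\operatorname{vec}(W^h)^\top$. This matrix ranges over the closed set $\mathcal M$ of matrices of rank at most $H$. The matrix $M_0=M(\theta_0)$ has rank exactly $H$, so $\mathcal M$ is a smooth manifold near it.

**Step 2: Tangent vectors change the interaction.** A tangent vector at $M_0$ is a trilinear map

$$\dot M(x,x',x'')=\sum_h\Big(c_h(x,x')\,\omega_h(q'')+\langle y,\omega_h(p')\rangle\,w_h(x'')\Big),$$

with $c_h$ bilinear and $w_h$ linear. It changes the interaction by $\dot T(x,x')=\dot M(x,x',x')$.

Suppose $\dot T\equiv0$, and separate the terms by their degrees in $(p',q',\zeta')$.

- The $q'q'$ terms and (5) show that $c_h(x,\cdot)$ does not depend on $q'$.
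- The $p'p'$ terms and (5), applied to each output coordinate, show that $w_h$ does not depend on $p'$.
- The $q'\zeta'$ and $p'\zeta'$ terms, with linear independence of the $\omega_h$, show that neither depends on $\zeta'$.

Therefore $\dot M(x,x',x'')=\dot T(x,(p',q'',0))=0$.

**Step 3: Sequences on which the two models agree.** The teacher and $\theta_0$ agree at every position of a sequence whose tokens satisfy

$$\sum_jy_jz_j^\top=\sum_j\sum_h\omega_h(p_j)\,\omega_h(q_j)^\top, \tag{6}$$

where $j$ indexes positions.

Given any $x_1,x_2\in\mathbb R^d$, append $m$ tokens with $p=q=0$ and $y=e_1,\dots,e_m$. Their $z$ blocks can be chosen so that (6) holds. Since $\dot T(x,x')=0$ when $p'=q'=0$, a tangent vector changes the first output of this sequence by $\dot T(x_1,x_1)+\dot T(x_1,x_2)$.

If this vanishes for all $x_1,x_2$, then taking $x_2=x_1$ gives $\dot T(x_1,x_1)=0$, and so $\dot T\equiv0$. By Step 2, $\dot M=0$. The tangent space has finite dimension, so finitely many of these sequences already make the prediction map injective on it.

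Let $f_0$ be the loss on this finite family. Then $M_0$ is an isolated zero of $f_0$ in $\mathcal M$. Otherwise, normalized differences between nearby zeros and $M_0$ would accumulate at a unit tangent vector in the kernel of the prediction map.

Choose a closed ball $\mathcal B\subset\mathcal M$ around $M_0$ containing no other zero. By compactness, $f_0\ge\beta$ on its boundary sphere for some $\beta>0$.

**Step 4: Versatility.** Let the vocabulary consist of the tokens used so far and one token with $p=q=0$ and $y=z=e_1$. Let $f_1$ be the loss on all sequences of length $m+2$, which form a versatile set.

On the constant sequence of the last token, the teacher's output is nonzero and that of $\theta_0$ is zero. Hence $f_1(M_0)>0$.

Choose a rational $\delta>0$ with $\delta f_1(M_0)<\beta$, and repeat sequences so that $f$ is proportional to $f_0+\delta f_1$. The component of $\{f_0+\delta f_1<\beta\}$ containing $\theta_0$ is mapped by $M(\cdot)$ into $\mathcal B$. On this compact set, $f_0+\delta f_1$ has a positive minimum. The component is therefore a trap. $\square$
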